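\documentclass[letterpaper,11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\title{Universality and Large Gaps in Every Hierarchical Model\\ of Bounded Order and Large Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\begin{document}
\maketitle

\begin{abstract}
We show that a class of hierarchical models with bounded order and
boundedly many levels can encode every bounded integer program in its cell
entries if and only if the class has unbounded treewidth. Quantitatively,
in \emph{every} model of order $k$ and treewidth $w$, binary models
included, the worst-case gap between the linear programming bounds and the
integer bounds on a cell entry is at least exponential in $w^{1/30}/k^2$,
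once this ratio is large. For minor-closed classes of binary models of
bounded order, and assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$,
bounded treewidth is also the exact condition for the integer bounds to be
computable, or approximable to within a small fraction of the sample size,
in time polynomial in the sample size and the number of variables.
\end{abstract}

\section{Introduction}

An agency that publishes margins of a confidential contingency table needs
to know what they reveal about single cells. The usual measure is the pair
of sharp lower and upper bounds on a cell entry, taken over all nonnegative
integer tables with the published margins. These bounds are optima of
integer programs, and a common heuristic replaces them by the optima of the
linear programming relaxations. The collection of released margins is
described by a hierarchical model, and we would like to know for which
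models the heuristic can be trusted.

For decomposable models the heuristic is exact \cite{DF}. In the other
direction, Sullivant \cite{S1} found models on $n$ binary variables for
which it errs by $2^{n-3}-1$. De Loera and Onn \cite{DO} then proved that
three-way tables with fixed two-way margins are universal: they encode
every bounded integer program. Both negative results concern specially
chosen models. The first releases a margin on $n-1$ of the $n$ variables,
and the second needs unboundedly many levels. Atserias and Kolaitis
\cite{AK} proved that testing the consistency of margins is NP-complete for
every nondecomposable model, again with unboundedly many levels. None of
these results tells us what to expect from a given collection of low-order
margins on many yes/no questions.

In this paper we show that the bad behavior occurs in every such collection
that is far from being decomposable. The \emph{order} of a model is the
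largest number of variables in a released margin. Its \emph{treewidth} is
the treewidth of the graph that joins two variables when they occur in a
common margin. Equivalently, it is one less than the smallest order of a
decomposable model containing the given one. A \emph{standard polytope} is
a nonempty bounded set $P=\{y\in\mathbb{R}^q: By=\beta,\ y\geq0\}$ with $B$
and $\beta$ integral. A model \emph{represents} $P$ if there are integer
margins $\mathbf b$ and distinct cells $c_1,\ldots,c_q$ such that the map
$$\mathbf u\mapsto(u_{c_1},\ldots,u_{c_q})$$
sends the nonnegative real tables with margins $\mathbf b$ onto $P$, and
sends the integer tables among them onto $P\cap\mathbb{Z}^q$. In contrast
with \cite{DO}, we do not ask this map to be injective.

\begin{thm}\label{thm:univ}
There is a constant $C$ such that every hierarchical model of order $k$ and
treewidth at least $(k\sigma)^C$ represents every standard polytope of
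binary encoding length at most $\sigma$. A class of models with bounded
order and boundedly many levels represents all standard polytopes if and
only if its treewidth is unbounded.
\end{thm}

Our construction uses few respondents. For fixed order, it makes linear
programming wrong by a constant fraction of the whole sample, on a cell
that is in fact completely disclosed.

\begin{thm}\label{thm:gap}
There is a constant $\varepsilon>0$ with the following property. Take any
hierarchical model of order $k$ and treewidth $w$, and any positive integer
$M$ with
$$\log_2(2M)\leq\varepsilon\, w^{1/30}/k^2.$$
Then there are a table with at most $2^{7k+9}M$ respondents and a cell
whose integer lower and upper bounds both equal $M$, while its linear
programming bounds are $0$ and $2M$.
\end{thm}

The paper \cite{S1} ends by asking for better heuristics. For the following
classes of models we can say exactly when efficient methods with a good
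worst-case guarantee exist. Call a class \emph{minor-closed} if it is
closed under deleting a variable and under merging two variables that occur
in a common margin.

\begin{thm}\label{thm:alg}
Let $\mathcal C$ be a minor-closed class of binary models of order at most
$k$. Suppose we are given a model in $\mathcal C$, a table presented as a
list of $N$ respondents, and a cell. If $\mathcal C$ has bounded treewidth,
then both integer bounds on the cell can be computed in polynomial time. If
it has unbounded treewidth and $\mathrm{NP}\not\subseteq\mathrm{P/poly}$,
then no polynomial-time algorithm approximates either bound to within
$2^{-7k-11}N$.
\end{thm}

Grid minors have been used before to turn large treewidth into lower
bounds, for constraint satisfaction \cite{G}, for inference in graphical
models \cite{CSH}, and for the extension complexity of marginal polytopes
of graphs \cite{AFHMS}. We follow these papers in starting from a grid, and
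we use planar gadgets much as in \cite{AFHMS}. In those problems an
unwanted interaction can be made trivial or projected away. Here it is a
published margin, and it may reveal the very quantities that we want to
vary. Indeed, adding margins to a model can make it decomposable. Most of
our work goes into keeping the encoded program hidden from all of the
unwanted margins, whatever they are.

The paper is arranged as follows. Section 2 collects the background and
finds a convenient minor inside any model of large treewidth. Section 3
gives the construction and derives the large gaps. Section 4 treats small
treewidth and completes the two characterizations. Section 5 discusses what
the results do and do not say about disclosure limitation.

\section{Hierarchical Models, Minors, and Grids}

A hierarchical model consists of a simplicial complex $\Delta$ on a finite
set $V$ of variables, together with a number $d_v\geq2$ of levels for each
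$v\in V$. It is \emph{binary} if every $d_v=2$. The \emph{cells} are the
elements of $\prod_v\{0,\ldots,d_v-1\}$. A \emph{table} is a real vector
$\mathbf u$ indexed by the cells, and it is nonnegative unless we call it
\emph{signed}. Its \emph{sample size} is the sum of its entries. We write
$e_c$ for the unit table at the cell $c$, and
$\langle f,\mathbf u\rangle=\sum_c f(c)u_c$ for a function $f$ on cells.

The matrix $A_\Delta$ computes the margins on the faces of $\Delta$, and
the \emph{fiber} of $\mathbf b$ is the polytope
$\{\mathbf u\geq0: A_\Delta\mathbf u=\mathbf b\}$. If $f$ is a sum of
functions that each depend only on the variables in one face, then
$\langle f,\mathbf u\rangle$ is constant on each fiber. As in \cite{HS},
$gap_-(\Delta)$ and $gap_+(\Delta)$ denote the largest differences between
the real and integer lower bounds, and between the real and integer upper
bounds, over all margins of integer tables. By symmetry they do not depend
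on the cell.

The \emph{graph} of $\Delta$ is its $1$-skeleton. We will need two known
theorems. The first is a weakened form of the bound of Chuzhoy and Tan in
the grid theorem of Robertson and Seymour.

\begin{thm}[\cite{CT}]\label{thm:grid}
There is a constant $C_0$ such that every graph of treewidth at least
$C_0g^{10}$ has the $g\times g$ grid as a minor.
\end{thm}

\begin{defn}
A \emph{sparse system of size $q$} is a nonempty polytope
$$\{y\in\mathbb{R}^q: By=\beta,\ 0\leq y\leq\gamma\},$$
where $\beta$ and $\gamma$ are integral and $B$ is a $0/1$ matrix with at
most three ones in each column. Its \emph{weight} is $\sum_j\gamma_j$.
\end{defn}

\begin{thm}[\cite{DO}]\label{thm:DO}
From a standard polytope $P$ one can compute, in polynomial time, a sparse
system and a coordinate projection that maps it bijectively onto $P$ and
maps its integer points bijectively onto those of $P$.
\end{thm}

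\noindent The system produced in \cite{DO} is a polytope of three-way
tables with given line sums. Each entry lies on three lines and is bounded
by a line sum, so this is a sparse system.

\begin{defn}
Let $(K_v)_{v\in U}$ be disjoint nonempty subsets of $V$, each connected in
the graph of $\Delta$. The \emph{minor} of $\Delta$ with these \emph{branch
sets} is the complex on $U$ in which $E$ is a face when some face of
$\Delta$ meets $K_v$ for every $v\in E$.
\end{defn}

Minors are the complexes obtained by deleting and merging variables. For
graphs, these are the operations used in \cite{DS}. A minor of a minor is a
minor, and taking minors does not increase the order. Note that we are not
allowed to discard a face.

\begin{lem}\label{lem:minor}
If the binary model on a minor $\Delta'$ of $\Delta$ represents $P$, then
so does every model on $\Delta$, with the same sample size.
\end{lem}

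\begin{proof}
Send $x\in\{0,1\}^U$ to the cell that equals $x_v$ on each $K_v$ and $0$
elsewhere. This identifies tables for $\Delta'$ with tables for $\Delta$
supported on the image, and their margins determine each other. The image
is defined by forbidding certain patterns on vertices and edges of
$\Delta$. Hence, if one table of a fiber is supported on the image, all of
them are. So every nonempty fiber of $\Delta'$ is identified with a fiber
of $\Delta$.
\end{proof}

The next lemma is a standard gadget construction. A \emph{penalty} on a
graph is a nonnegative function of the $0/1$ labelings of its vertices that
is a sum of terms, each depending only on one vertex or on the ends of one
edge.

\begin{lem}\label{lem:tile}
There is an odd number $s_0$ such that, for every relation
$\rho\subseteq\{0,1\}^4$, the $s_0\times s_0$ grid has a penalty whose
zeros are mapped bijectively onto $\rho$ by restriction to the midpoints of
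the four sides.
\end{lem}

\begin{proof}
Draw in a disc a circuit of NAND gates that computes the indicator of
$\rho$, with its inputs on the boundary. Replace each crossing by a planar
crossover circuit \cite{Mc}. Place a vertex at each input, at each
branching of a wire, and at each of the three ports of a gate. Give each
piece of wire the penalty $(x-y)^2$. At a gate with inputs $x,y$ and output
$z$, join the ports in a triangle and use
$$xy+(3-2x-2y)(1-z),$$
which is nonnegative and vanishes exactly when $z=1-xy$. Finally add $1-z$
for the output $z$ of the circuit. This gives the required penalty on a
plane graph.

That graph is a minor of a sufficiently fine grid, with the four midpoints
in the branch sets of the four inputs. Transfer the penalty to the grid,
adding $(x-y)^2$ on the edges inside branch sets and $x$ at unused
vertices. There are finitely many $\rho$, so one $s_0$ serves for all.
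\end{proof}

A grid minor alone is not enough for us, because its edges may lie in
larger faces. We need access to many faces that have the largest size in
the minor. A \emph{comb of side $s$} is an $s\times s$ grid together with
some extra vertices, called \emph{terminals}, each joined to its own vertex
of the top row. The linking step in the next proof is of the kind used for
rooted grid minors \cite{MSW}.

\begin{lem}\label{lem:comb}
Let $k,s\geq2$ and $m\geq1$, and put $h=k(k+1)(m+1)$. For each
$0\leq r\leq k$, let $H_r$ be a comb of side $s$ with $r(m+1)$ terminals.
Suppose that $\Delta$ has order at most $k$ and that its graph has a
$g\times g$ grid minor, where $g=(h+1)((h+1)s+2h)$. Then for some $r$ with
$2\leq r\leq k$ there is a minor $\Delta'$ of $\Delta$ on the vertex set of
$H_r$ such that:
\begin{enumerate}
\item every edge of $H_r$ is a face of $\Delta'$;
\item the terminals are partitioned into faces $T_0,\ldots,T_m$ of size $r$;
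\item no face of $\Delta'$ has more than $r$ vertices.
\end{enumerate}
\end{lem}

\begin{proof}
Passing to a minor, we may assume that $V$ is the vertex set of the
$g\times g$ grid $\Gamma$ and that the edges of $\Gamma$ are faces. Call a
set \emph{long} if it is connected in $\Gamma$ and meets at least $h$ rows
or at least $h$ columns. Call $X\subseteq V$ \emph{free} if there are
pairwise disjoint long sets $K_x\ni x$, one for each $x\in X$. Subsets of
free sets are free.

Choose pairwise disjoint faces $E_1,E_2,\ldots$ in turn, taking $E_t$ as
large as possible subject to $E_1\cup\cdots\cup E_t$ being free. The empty
face is allowed. Since $E_{t+1}$ was also a candidate at step $t$, the
sizes do not increase. Thus, among the first $(k+1)(m+1)$ faces, there are
$m+1$ consecutive ones $F_0,\ldots,F_m$ of the same size $r$. Let $Y$ be
the union of the faces chosen before $F_0$, and let
$X=Y\cup F_0\cup\cdots\cup F_m$. Then $X$ is free, $|X|\leq h$, and
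\begin{equation}\label{eq:max}
\text{no face $E$ of size $r+1$ disjoint from $Y$ has $Y\cup E$ free.}
\end{equation}

The grid contains $h+1$ disjoint rectangles with $hs+2h$ rows and
$(h+1)s+2h$ columns. One of them, $Q^+$, misses $X$. It consists of a
central rectangle $Q$, with $hs$ rows and $(h+1)s$ columns, surrounded by
$h$ disjoint concentric cycles. The \emph{ports} are the $|X|$ vertices
just above $Q$ in its columns numbered $s,2s,\ldots,|X|s$. From each port a
vertical segment runs upward through all $h$ cycles.

We claim that $\Gamma-Q$ contains $|X|$ disjoint paths from $X$ to the
ports. Let $Z$ be any set of fewer than $|X|$ vertices. It misses some
$K_x$, one of the cycles, and the segment of some port. The rows and
columns that miss $Z$ all lie in one component of $\Gamma-Z$, and this
component contains every long set that misses $Z$. So there is a path in
$\Gamma-Z$ from $x$ to the chosen cycle. Since $x\notin Q^+$, the path
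avoids $Q$ until it first meets the cycle. From there we follow the cycle
and the segment to the port. Thus $Z$ does not separate $X$ from the ports
in $\Gamma-Q$, and Menger's theorem proves the claim. Each of these paths
joins a port to a vertex outside $Q^+$, and is therefore long.

The paths that start in $F_0\cup\cdots\cup F_m$ will be the branch sets of
the terminals. To get the other branch sets, cut $Q$ into an $s\times s$
array of rectangles, each with $h$ rows. The ports are spaced $s$ apart,
with at least $s-1$ further columns at each end. We can therefore place the
vertical cuts so that the terminal paths attach at the positions prescribed
by $H_r$. The resulting minor satisfies (1), and the faces $F_i$ give (2).

All branch sets are long, and they are disjoint from the paths that start
in $Y$. If a face met $r+1$ branch sets, it would contain a face $E$ with
one vertex in each of them, and $Y\cup E$ would be free. This contradicts
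\eqref{eq:max}, so (3) holds. Finally, (1) and (3) imply $r\geq2$.
\end{proof}

\section{The Construction}

All of our lower bounds come from the following result.

\begin{thm}\label{thm:main}
There is a constant $C_1$ such that every hierarchical model of order at
most $k$ and treewidth at least $C_1(k^2q)^{30}$ represents every sparse
system of size $q$. The sample size can be taken to be at most $2^{7k+4}$
times the weight of the system.
\end{thm}

Together with Theorem \ref{thm:DO}, this gives the first statement of
Theorem \ref{thm:univ} and the ``if'' part of the second.

\begin{proof}
Each equation of the system will be one entry of the margin on a face
$T_i$. A penalty will confine the respondents to the valid states of a
small circuit. Some of these states correspond to the variables of the
system, and others serve as decoys, which absorb every change in the
remaining margins. The idea of a circuit that gives nothing away to an
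observer of a few wires comes from the private circuits of Ishai, Sahai and
Wagner \cite{ISW}. We need identities between integer tables rather than
probability distributions, so we use a different circuit.

\medskip
\noindent\emph{Normalizing the system.}
We first apply a Lawrence lifting, as in \cite{S1}. Introduce
$y'=\gamma-y$ and use the equations $By=\beta$, $By'=B\gamma-\beta$ and
$y_j+y'_j=\gamma_j$. Repeat the last equation until $y_j$ and $y'_j$ occur
in exactly four equations each, and drop any zero rows. It suffices to
represent the new system, which has twice the size and twice the weight.
After renaming, we have
$$P=\{y\in\mathbb{R}^q: By=\beta,\ y\geq0\},$$
where $B$ is an $m\times q$ $0/1$ matrix with no zero row and with exactly
four ones in each column. In particular $m\leq4q$. Every $y\in P$ satisfies
$y\leq\gamma$, and $\sum_jy_j$ equals a fixed integer $\beta_0$.

\medskip
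\noindent\emph{Choosing the minor.}
Take a square array of $C_2k^2q$ by $C_2k^2q$ \emph{tiles}, each an
$s_0\times s_0$ grid, where $C_2$ is a large constant. Together they form a
grid of side $s=O(k^2q)$. For $0\leq r\leq k$, mark off $r(m+1)$ consecutive
\emph{blocks} of $2r+2$ tiles at the left of the top row. Let $H_r$ be the
comb that has a terminal attached to the top midpoint of the first tile of
each block.

Lemma \ref{lem:comb} needs a grid minor of side $O((k^2q)^3)$, which
Theorem \ref{thm:grid} provides if $C_1$ is large. We obtain $r$, $\Delta'$
and $T_0,\ldots,T_m$. By Lemma \ref{lem:minor}, we may work with the binary
model on $\Delta'$. Denote the values at the terminals of $T_i$ by
$x_{i,1},\ldots,x_{i,r}$. By \emph{block $(i,a)$} we mean the terminal with
value $x_{i,a}$ together with its block of tiles.

\medskip
\noindent\emph{The circuit.}
Put $R=2r+1$. Below, $j\in[q]$, $i\in[m]$, $a\in[r]$ and $t\in[R]$. We use
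four kinds of \emph{control bits}: selectors $\sigma_j$, row bits $f_i$,
permits $\ell_t$, and pointers $p_{t,i,a}$. We also use carry bits
$z_{a,0},\ldots,z_{a,R}$. The constraints are
\begin{align}
&\sum_j\sigma_j=1,\qquad \sum_jB_{ij}\sigma_j=f_i,\qquad
 \sum_ap_{t,i,a}=\ell_t, \label{eq:c1}\\
&x_{i,a}\leq f_i,\qquad x_{i,a}\,p_{t,i,a}=0, \label{eq:c2}\\
&z_{a,0}=1-x_{0,a},\qquad 0\leq z_{a,t-1}-z_{a,t}\leq\ell_t,\qquad
 z_{a,R}=0. \label{eq:c3}
\end{align}
In words, a state selects one column $j$, and it can have ones on $T_i$
only if $B_{ij}=1$. A permit can be on only if it points to a zero in each
of $T_1,\ldots,T_m$. A zero in $T_0$ requires some permit to be on.

We impose these constraints by giving each tile a relation on its four side
bits. Neighboring tiles must agree on their common side, and a terminal
must agree with the side to which it is attached. Sides that are not used
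below are required to carry $0$.

In the top row, each tile in use reads one control bit through its bottom
side. For $i\geq1$, block $(i,a)$ passes $x_{i,a}$ along its $R+1$ tiles.
These read $f_i,p_{1,i,a},\ldots,p_{R,i,a}$ and check \eqref{eq:c2}. In
block $(0,a)$, the first $R$ tiles read $\ell_1,\ldots,\ell_R$, pass the
carries along, and check \eqref{eq:c3}. Further to the right, each equation
of \eqref{eq:c1} gets its own run of tiles. They read its terms one at a
time, pass along the partial sum, which must be $0$ or $1$, and compare the
total with the right-hand side.

Beneath the top row, each control bit has a row of tiles that carries it
horizontally. The column under a reading tile carries one bit vertically.
Where this column meets the row of the control bit being read, the tile
requires the two bits to be equal. Elsewhere it lets them cross. The layout
uses $O(k^2q)$ rows and columns, so it fits in the array when $C_2$ is
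large.

Add up the penalties given by Lemma \ref{lem:tile} for all tiles, together
with a term $(x-y)^2$ for each required agreement. We get a penalty $\Phi$
on $H_r$. Its zero set $\Omega$ is a set of cells in bijection with the
solutions of \eqref{eq:c1}--\eqref{eq:c3}. On $\Omega$, the value of each
vertex in a tile is a function of the four side bits of that tile. Call
$\ell_t$ and all of the $p_{t,i,a}$ the \emph{$t$-th group}. The layout
then has the following properties.
\begin{itemize}
\item[(A)] A vertex in block $(i,a)$ with $i\geq1$ depends only on
$x_{i,a}$, $f_i$, and at most one pointer.
\item[(B)] A vertex in block $(0,a)$ depends only on $x_{0,a}$, the carries
$z_{a,t}$, and at most one permit.
\item[(C)] Any other vertex depends only on the selected column and on at
most two groups.
\end{itemize}

For $0\leq i\leq m$, let $\chi_i=\prod_ax_{i,a}$. Suppose that a cell of
$\Omega$ selects $j$ and has $\chi_i=1$ for some $i\geq1$. Then $B_{ij}=1$
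and all $p_{t,i,a}$ vanish, by \eqref{eq:c2}. Hence all permits, pointers
and carries vanish, and $\chi_0=1$. It follows that exactly one cell
$c_j\in\Omega$ selects $j$ and has $\chi_i=B_{ij}$ for all $i\geq1$. Call
the cells of $\Omega$ with $\chi_0=0$ \emph{decoys}. Every $\chi_i$
vanishes on the decoys, and
\begin{equation}\label{eq:psi}
\Psi:=4\chi_0-\sum_{i=1}^m\chi_i\geq0\ \text{ on }\Omega,
\ \text{ with equality exactly at $c_1,\ldots,c_q$ and the decoys.}
\end{equation}

\medskip
\noindent\emph{Hiding the selected column.}
For signed tables, write $\mathbf u\approx\mathbf v$ if
$\langle\mu,\mathbf u\rangle=\langle\mu,\mathbf v\rangle$ for every
monomial $\mu$ of degree at most $r$ in the vertex values. Since $\Delta'$
has order $r$, this implies $A_{\Delta'}\mathbf u=A_{\Delta'}\mathbf v$. We
claim that there are signed integer tables $\nu_0,\ldots,\nu_m$, and signed
integer tables $\theta_1,\ldots,\theta_q$ supported on the decoys, such that
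\begin{equation}\label{eq:hide}
e_{c_j}+\theta_j\approx\nu_0+\sum_{i=1}^mB_{ij}\nu_i
\quad\text{and}\quad \|\theta_j\|_1\leq2^{7r+1}\qquad\text{for all }j.
\end{equation}
We prove this in three steps. Each step uses the fact that the alternating
sum of a function over a cube is zero if the function does not depend on
one of the coordinates.

\emph{Step 1: creating zeros in $T_1,\ldots,T_m$.} Fix $j$ and let
$I=\{i:B_{ij}=1\}$. For $\xi=(\xi_i)_{i\in I}$ with $\xi_i\in\{0,1\}^r$,
let $\omega(j,\xi)\in\Omega$ be obtained from $c_j$ by setting
$x_{i,a}=1-\xi_{i,a}$ for $i\in I$. Only vertices in block $(i,a)$ depend
on $\xi_{i,a}$. Define functions on $\{0,1\}^r$ by $\alpha(v)=(-1)^{|v|}$
and $\eta=\mathbf 1_{\{0\}}-\alpha$. Then $\eta(0)=0$ and
$\sum_v\eta(v)=1$, and
$$e_{c_j}=\sum_\xi\ \prod_{i\in I}\bigl(\eta(\xi_i)+\alpha(\xi_i)\bigr)\,
e_{\omega(j,\xi)}.$$
Expand the product. A monomial $\mu$ of degree at most $r$ depends on at
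most $r$ coordinates of $\xi$. Hence every term with two or more factors
$\alpha$ is $\approx0$.

Next consider the term whose only factor $\alpha$ is in position $i$. Its
pairing with $\mu$ is zero unless $\mu$ is a product of one vertex from
each of the blocks $(i,1),\ldots,(i,r)$. In that case
$\mu(\omega(j,\xi))$ is a function of $\xi_i$ alone. By (A), it is the same
function for every $j$ with $B_{ij}=1$, because $f_i=1$ and all pointers
are $0$. So, up to $\approx$, this term does not depend on $j$. Let $\nu_i$
be this term for any one such $j$. With
$\eta(\xi)=\prod_{i\in I}\eta(\xi_i)$, we have
\begin{equation}\label{eq:s1}
e_{c_j}\approx\sum_{i\in I}\nu_i+\sum_\xi\eta(\xi)\,e_{\omega(j,\xi)}.
\end{equation}

\emph{Step 2: turning on permits.} Fix $\xi$ with $\eta(\xi)\neq0$. Then
every $\xi_i$ is nonzero, so for each $i\in[m]$ we can choose $a(i)$ with
$x_{i,a(i)}=0$ in $\omega(j,\xi)$. For $\lambda\in\{0,1\}^R$, obtain
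$\omega(j,\xi,\lambda)\in\Omega$ by setting
$\ell_t=p_{t,i,a(i)}=\lambda_t$ for all $t$ and $i$. By (A)--(C), each
vertex depends on at most two coordinates of $\lambda$. So $\mu$ depends on
at most $2r<R$ of them, and
\begin{equation}\label{eq:s2}
e_{\omega(j,\xi)}\approx\sum_{\lambda\neq0}(-1)^{|\lambda|+1}
e_{\omega(j,\xi,\lambda)}.
\end{equation}

\emph{Step 3: creating zeros in $T_0$.} Fix also $\lambda\neq0$, and let
$t_0$ be its first nonzero position. For $\zeta\in\{0,1\}^r$, obtain
$\omega(j,\xi,\lambda,\zeta)\in\Omega$ by setting $x_{0,a}=1-\zeta_a$, and
$z_{a,t}=\zeta_a$ for $0\leq t<t_0$. This cell is a decoy when
$\zeta\neq0$. Only vertices in block $(0,a)$ depend on $\zeta_a$. So the
alternating sum over $\zeta$ pairs to zero with $\mu$ unless $\mu$ is a
product of one vertex from each of the blocks $(0,1),\ldots,(0,r)$. In that
case, by (B), the value of $\mu$ depends only on $\lambda$ and $\zeta$.
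Hence there is a signed integer table $\kappa_\lambda$, independent of $j$
and $\xi$, with
\begin{equation}\label{eq:s3}
e_{\omega(j,\xi,\lambda)}+\sum_{\zeta\neq0}(-1)^{|\zeta|}
e_{\omega(j,\xi,\lambda,\zeta)}\approx\kappa_\lambda.
\end{equation}

Now put
$$\nu_0=\sum_{\lambda\neq0}(-1)^{|\lambda|+1}\kappa_\lambda,\qquad
\theta_j=\sum_{\xi:\,\eta(\xi)\neq0}\ \sum_{\lambda\neq0}\ \sum_{\zeta\neq0}
\eta(\xi)(-1)^{|\lambda|+|\zeta|+1}e_{\omega(j,\xi,\lambda,\zeta)}.$$
The sum defining $\theta_j$ has at most $2^{4r+R+r}=2^{7r+1}$ terms, each
with coefficient $\pm1$. Since $\sum_\xi\eta(\xi)=1$, relations
\eqref{eq:s1}--\eqref{eq:s3} give \eqref{eq:hide}.

\medskip
\noindent\emph{The fiber.}
Let $|\theta_j|$ be the entrywise absolute value of $\theta_j$. For
$y\in P$, define
$$\mathbf u(y)=\sum_j\gamma_j|\theta_j|+\sum_jy_j(e_{c_j}+\theta_j).$$
This table is nonnegative because $0\leq y\leq\gamma$. Its entry at $c_j$
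is $y_j$, and it is integral whenever $y$ is. By \eqref{eq:hide},
$$\mathbf u(y)\approx\sum_j\gamma_j|\theta_j|+\sum_{i=0}^m\beta_i\nu_i.$$
Hence all of the tables $\mathbf u(y)$ have the same integer margins
$\mathbf b$.

Conversely, let $\mathbf u$ be any table with margins $\mathbf b$. The
functions $\Phi$, $\Psi$ and $\chi_i$ are sums of functions on faces of
$\Delta'$, so they have the same pairing with $\mathbf u$ as with any
$\mathbf u(y)$. From $\langle\Phi,\mathbf u\rangle=0$ we see that
$\mathbf u$ is supported on $\Omega$. From $\langle\Psi,\mathbf u\rangle=0$
and \eqref{eq:psi} we see that it is supported on the $c_j$ and the decoys.
Therefore
$$\sum_jB_{ij}u_{c_j}=\langle\chi_i,\mathbf u\rangle=\beta_i
\qquad(i\in[m]),$$
and $(u_{c_1},\ldots,u_{c_q})\in P$. Thus $\Delta'$ represents $P$. The
sample size is at most $(1+2^{7k+2})\sum_j\gamma_j$, which is at most
$2^{7k+4}$ times the weight of the original system.
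\end{proof}

To obtain large gaps, we apply the theorem to a chain of doublings.

\begin{proof}[Proof of Theorem \ref{thm:gap}]
For integers $L\geq1$ and $2^{L-1}\leq M\leq2^L$, let $P(L,M)$ be the system
$$y_t+y'_t=2^{t+1},\qquad y'_t+y''_t=2^{t+1},\qquad
y_t+y''_t+y'_{t+1}=2^{t+2}\qquad(0\leq t<L),$$
$$y'_L+y^*=2^L+M,$$
in which the variables with subscript $t$ lie in $[0,2^{t+1}]$ and
$y^*\in[0,2M]$. It is a sparse system of size $3L+2$ and weight at most
$26M$. Its solutions are
$$y'_t=2^t\tau,\qquad y_t=y''_t=2^t(2-\tau),\qquad y^*=M+2^L(1-\tau),
\qquad\text{where }|1-\tau|\leq M/2^L.$$
Given $M$, choose $L$ with $2^{L-1}\leq M<2^L$. Over the reals, $y^*$ takes
every value in $[0,2M]$. In an integer solution, $\tau=y'_0$ must equal
$1$, so $y^*=M$. Since $3L+2\leq5\log_2(2M)$, Theorem \ref{thm:main}
applies with $\varepsilon=\frac15C_1^{-1/30}$. The sample size is at most
$26\cdot2^{7k+4}M\leq2^{7k+9}M$.
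\end{proof}

Recall that a \emph{Markov basis} is a set of integer moves that connects
the integer tables of every fiber through nonnegative tables. A model is
\emph{normal} if every point of the cone of $A_\Delta$ that lies in the
lattice of $A_\Delta$ is the vector of margins of an integer table.

\begin{cor}\label{cor}
Consider a model of order $k$ and treewidth $w$, and suppose that
$L=\lfloor\varepsilon w^{1/30}/k^2\rfloor$ is at least $1$. Then
$gap_-(\Delta)$ and $gap_+(\Delta)$ are at least $2^{L-1}$, every Markov
basis has a move with an entry of absolute value at least $2^L$, and the
model is not normal. In particular, normal models of order $k$ have
treewidth $O(k^{60})$.
\end{cor}

\begin{proof}
Theorem \ref{thm:gap} with $M=2^{L-1}$ gives the gaps. If $\mathbf b$ and
$c$ are its margins and cell, then $\mathbf b-(M+1)A_\Delta e_c$ lies in
the cone and in the lattice, but comes from no integer table. Finally, in a
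fiber representing $P(L,2^L)$, the integer tables take exactly the values
$0$, $2^L$ and $2^{L+1}$ at the cell of $y^*$.
\end{proof}

\section{Models of Small Treewidth}

We now show that small treewidth rules out universality, even for real
tables. This completes the proof of Theorem \ref{thm:univ}.

\begin{thm}
For all $w$ and $D\geq2$ there is a standard polytope that is not
represented by any model of treewidth at most $w$ whose variables have at
most $D$ levels.
\end{thm}

\begin{proof}
Put $K=D^{w+1}$ and $q=6K+6$. Let $W$ be the space of vectors
$(p(1),\ldots,p(q))$ with sum zero, where $p$ is a real polynomial of
degree at most $K+1$. Then $\dim W=K+1$, and a nonzero vector of $W$ has at
most $K+1$ zero entries. The set
$P=(\mathbf 1+W)\cap\mathbb{R}^q_{\geq0}$ is a standard polytope of
dimension $K+1$.

Suppose that a fiber represents $P$ on cells $c_1,\ldots,c_q$, which we
call \emph{targets}. Take $\mathbf u$ in the relative interior of the
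fiber. Its support $S$ contains the support of every table in the fiber,
and so it contains the targets. Fix a tree decomposition of width at most
$w$. Every face, being a clique, lies in a bag.

We first show that each target $c$ has a \emph{home}: a node on whose bag
no other cell of $S$ agrees with $c$. An edge of the tree determines two
sides $V_1,V_2\subseteq V$, namely the unions of the bags in the two
subtrees. Suppose that two cells of $S$ agree on $V_1\cap V_2$, but differ
on $V_1$ and on $V_2$. Exchanging their restrictions to $V_1$ gives two
further cells. Moving a small equal mass from the old cells to the new ones
preserves all margins. This changes at most four target entries, while a
nonzero vector of $W$ has more than four nonzero entries. So none of the
four cells is a target.

It follows that at least one side of each edge \emph{identifies} $c$, in
the sense that no other cell of $S$ agrees with $c$ on that side. Otherwise
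$c$ would be one of the new cells of an exchange. Direct each edge toward a
side that identifies $c$, and take a sink. Suppose that a cell $c'\neq c$
of $S$ agrees with $c$ on the bag of the sink. Then it differs from $c$ on
the far side of some edge at the sink. It also differs on the near side,
which identifies $c$. So $c$ and $c'$ admit an exchange, which is
impossible. Hence the sink is a home for $c$. Fix one home for each target.

Throughout the fiber, the entry at a target equals an entry of the margin
on its home bag. Each node is home to at most $K$ targets. Choose a node,
with bag $X$, whose removal leaves components containing the homes of at
most $q/2$ targets each. Collect components until they contain the homes of
at least $K+2$ targets. The remaining components then account for at least
$q-K-(K+1+q/2)=K+2$ targets. Let $V_1$ be the union of $X$ and the bags of
the first collection, and define $V_2$ in the same way from the second.
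Then $V_1\cap V_2=X$, and every face lies in $V_1$ or $V_2$.

The margin on $X$ has at most $K<\dim P$ entries. So the fiber contains a
table $\mathbf u'$ that has the same $X$-margin as $\mathbf u$ but differs
from it at some target. Glue the $V_1$-margin of $\mathbf u'$ to the
$V_2$-margin of $\mathbf u$, making them conditionally independent given
$X$. The resulting table $\mathbf u''$ lies in the fiber. It agrees with
$\mathbf u'$ on at least $K+2$ targets, and hence on all of them. For the
same reason it agrees with $\mathbf u$ on all targets. This is a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Suppose first that the treewidth is at most $w$. Compute a tree
decomposition of width at most $w$ \cite{Bo}, with no bag contained in
another. Each bag supports at most $(N+1)^{2^{w+1}}$ integer tables of
sample size $N$. Keep those that agree with the released margins. Suppose
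that we choose one such table $\mathbf v_t$ at each node $t$, so that the
two tables at the ends of each edge $e$ have a common margin $\mathbf v_e$
on their shared variables. Such families are exactly the bag margins of the
integer tables in the fiber. By \cite{DF}, the sharp integer bounds on a
cell $c$, given the family, are
$$\max\Bigl\{0,\ \sum_t\mathbf v_t(c)-\sum_e\mathbf v_e(c)\Bigr\}
\qquad\text{and}\qquad\min_t\mathbf v_t(c),$$
where each table is evaluated at the restriction of $c$. Dynamic
programming over the tree minimizes the first expression and maximizes the
second in polynomial time.

Now suppose that the treewidth is unbounded. We reduce from the NP-complete
problem of deciding whether a family of three-element subsets of $[n]$
contains a partition of $[n]$ \cite{GJ}. Choose $L$ with
$n^3\leq2^L<2n^3$. To $P(L,2^L)$ add variables in $[0,1]$: one variable
$z_S$ for each set $S$ of the family, and two variables $a_v,a'_v$ for each
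$v\in[n]$. Writing $a_{n+1}$ for $y'_0$, add the equations
$$a_v+\sum_{S\ni v}z_S=1,\qquad a_v+a'_v=1,\qquad a'_v+a_{v+1}=1
\qquad(v\in[n]).$$
This is a sparse system of size $O(n^3)$ and weight at most $27\cdot2^L$,
in which every $a_v$ equals $\tau$. It has an integer solution $y$ with
$\tau=1$ and all $z_S=0$. It has one with $\tau=0$ exactly when a partition
exists. So the integer minimum of $y'_L$ is $0$ if a partition exists and
$2^L$ if not. Likewise, the integer maximum of $y^*$ is $2^{L+1}$ or $2^L$.

The proof of Theorem \ref{thm:main} represents this system in a minor
$\Delta'\in\mathcal C$ with polynomially many vertices and faces. The
choice of $\Delta'$, of its comb and of the faces $T_i$ depends only on the
dimensions of the normalized system. These data can therefore be supplied,
for all relevant dimensions, as advice of polynomial length. Given them,
the table $\mathbf u(y)$ can be written down in polynomial time, and it has
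$N\leq2^{7k+9+L}$ respondents. An estimate of either bound with error at
most $2^{-7k-11}N\leq2^L/4$ decides whether a partition exists.
\end{proof}

\section{Discussion}

We have shown that large gaps do not depend on a special choice of model.
Once the order is fixed, every release of large treewidth admits tables for
which linear programming misses an exact disclosure by a wide margin. This
has a consequence for the use of the heuristic. Suppose that a class of
binary models of bounded order has bounded gaps. By Corollary \ref{cor} it
has bounded treewidth, and so the dynamic program of Section 4 finds the
exact integer bounds in time polynomial in the sample size and the number
of variables. For binary graph models, it was known that normality
\cite{S2} and the existence of a Markov basis of degree at most four
\cite{KNP} are each equivalent to treewidth at most two. Corollary
\ref{cor} shows that such properties bound the treewidth in every order.

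The general form of our lower bound cannot be improved. The complete graph
on $w+1$ binary variables has treewidth $w$, and its matrix has rank
$O(w^2)$. The proximity theorem of \cite{CGST} bounds the gap by the number
of cells times the largest subdeterminant, which is $2^{O(w^2\log w)}$ by
Hadamard's inequality. Thus the smallest gap among binary graph models of
treewidth $w$ is $\exp(w^{\Theta(1)})$. Some dependence on the order is
also necessary, since releasing an entire $k$-way table gives treewidth
$k-1$ and no gap. We have not tried to optimize the exponent $1/30$, and
any improvement to Theorem \ref{thm:grid} improves it.

Our results are asymptotic, and the constants are too large to say anything
about a particular survey. They are also worst-case statements. The margins
that we construct lie on the boundary of the marginal cone, so we do not
address the question, discussed by O'Shea \cite{O}, of how often large gaps
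occur. Finally, we have shown that large treewidth is sufficient for large
gaps, and we do not claim that it is necessary. It would be useful to know
exactly which binary models of small treewidth have small gaps, because,
for a fixed order, these are the only binary releases for which linear
programming bounds can carry a uniform guarantee.

\begin{thebibliography}{99}

\bibitem{AFHMS} P.~Aboulker, S.~Fiorini, T.~Huynh, M.~Macchia and J.~Seif.
Extension complexity of the correlation polytope. \emph{Oper. Res. Lett.}
47 (2019).

\bibitem{AK} A.~Atserias and P.~G.~Kolaitis. Structure and complexity of
bag consistency. \emph{Proc. PODS}, 2021.

\bibitem{Bo} H.~L.~Bodlaender. A linear-time algorithm for finding
tree-decompositions of small treewidth. \emph{SIAM J. Comput.} 25 (1996).

\bibitem{CSH} V.~Chandrasekaran, N.~Srebro and P.~Harsha. Complexity of
inference in graphical models. \emph{Proc. UAI}, 2008.

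\bibitem{CT} J.~Chuzhoy and Z.~Tan. Towards tight(er) bounds for the
excluded grid theorem. \emph{J. Combin. Theory Ser. B} 146 (2021).

\bibitem{CGST} W.~Cook, A.~M.~H.~Gerards, A.~Schrijver and \'E.~Tardos.
Sensitivity theorems in integer linear programming. \emph{Math.
Programming} 34 (1986).

\bibitem{DO} J.~A.~De Loera and S.~Onn. All linear and integer programs are
slim 3-way transportation programs. \emph{SIAM J. Optim.} 17 (2006).

\bibitem{DS} M.~Develin and S.~Sullivant. Markov bases of binary graph
models. \emph{Ann. Comb.} 7 (2003).

\bibitem{DF} A.~Dobra and S.~E.~Fienberg. Bounds for cell entries in
contingency tables given marginal totals and decomposable graphs.
\emph{Proc. Natl. Acad. Sci. USA} 97 (2000).

\bibitem{GJ} M.~R.~Garey and D.~S.~Johnson. \emph{Computers and
Intractability}. Freeman, 1979.

\bibitem{G} M.~Grohe. The complexity of homomorphism and constraint
satisfaction problems seen from the other side. \emph{J. ACM} 54 (2007).

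\bibitem{HS} S.~Ho\c{s}ten and B.~Sturmfels. Computing the integer
programming gap. \emph{Combinatorica} 27 (2007).

\bibitem{ISW} Y.~Ishai, A.~Sahai and D.~Wagner. Private circuits: securing
hardware against probing attacks. \emph{Proc. CRYPTO}, 2003.

\bibitem{KNP} D.~Kr\'al', S.~Norine and O.~Pangr\'ac. Markov bases of
binary graph models of $K_4$-minor free graphs. \emph{J. Combin. Theory
Ser. A} 117 (2010).

\bibitem{MSW} D.~Marx, P.~Seymour and P.~Wollan. Rooted grid minors.
\emph{J. Combin. Theory Ser. B} 122 (2017).

\bibitem{Mc} W.~F.~McColl. Planar crossovers. \emph{IEEE Trans. Comput.} 30
(1981).

\bibitem{O} E.~O'Shea. On the occurrence of large gaps in small contingency
tables. arXiv:0912.0702.

\bibitem{S1} S.~Sullivant. Small contingency tables with large gaps.
\emph{SIAM J. Discrete Math.} 18 (2005).

\bibitem{S2} S.~Sullivant. Normal binary graph models. \emph{Ann. Inst.
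Statist. Math.} 62 (2010).

\end{thebibliography}

\end{document}
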